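# Sample Complexity of Epidemic Resource Allocation from Stationary Temporal Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation of vaccines and treatments that is optimized on a recorded temporal network will be used on contacts that have not yet occurred. We determine how the length of the record must scale with the number $n$ of nodes for this allocation to nearly minimize the future almost sure growth rate of an SIS epidemic. We assume that the daily contact patterns are stationary and mixing and that the daily rates are bounded. The law of the network is otherwise arbitrary and unknown. For a fixed accuracy and rate bound, $n^{2+o(1)}$ mixing times of data suffice to choose an allocation, and $n^{1+o(1)}$ suffice to evaluate a given one. In the worst case no method improves either exponent, even for independent days. The results hold both for the exact stochastic process and for its linear upper bound. For the latter, the convex program of Ogura and Harada attains the optimal exponent. The dependence on the accuracy is polynomial, with a large exponent that we do not optimize.

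## I. INTRODUCTION

Deciding where to spend a limited budget against an epidemic is a basic problem in the control of networks [2]. On a known static network, geometric programming minimizes the growth rate of the linearized susceptible–infected–susceptible (SIS) model [3]. For networks that switch according to a known Markovian law, the stability conditions of [4] either have exponential size or are only sufficient. The corresponding design methods are reviewed in [5].

In practice one has a finite record of contacts and does not know its law. Ogura and Harada [1] pointed out that fitting stochastic models to such records is an open problem, and showed that a linear upper bound on the infection probabilities can be optimized directly on the record by convex programming. Their guarantee concerns the recorded contacts only. Whether past contacts are a good guide to future ones has been examined numerically, for immunization in [6], [7] and for the epidemic threshold by Valdano et al. [8], who ask how long data must be collected. We know of no earlier sample complexity bound for the allocation problem.

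The closest mathematical results concern Lyapunov exponents. Kingman's theorem [9] gives convergence to the growth rate, but no speed. Pollicott [12] obtains fast approximations for strictly positive matrices. Protasov and Jungers [11], building on lower bounds of Key [10], bracket the exponent of independent products from a finite nonnegative family within $O(1/k)$ using products of length $k$, under nondegeneracy conditions. The constants in these results depend on the matrix family, so they do not prescribe a record length when the law is unknown.

In this paper we give record lengths that depend on the law only through a mixing time and a bound on the daily rates. With these and the accuracy fixed, $n^{1+o(1)}$ days suffice to estimate the growth rate under one allocation, and $n^{2+o(1)}$ days suffice to optimize it. Both exponents are optimal. No connectivity or Markov property is needed, and the bounds cover the exact SIS process despite its $2^n$ states. We also show that the growth rate of the infection *averaged over the random network*, which underlies mean stability conditions, can require exponentially long records.

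Section II formulates the problem, and Section III states the results. Section IV proves the upper bounds, and Section V constructs the networks that give the lower bounds.

### A. Mathematical Preliminaries

Logarithms are natural, $n\ge2$, and $\|X\|_q=(E|X|^q)^{1/q}$. For integers $s<t$, the interval $(s,t]$ is the set $\{s+1,\dots,t\}$. The total variation distance between two laws is the largest difference between the probabilities they give to an event.

We use the following form of Hoeffding's inequality. Consider $M$ averages, each of $r$ independent variables with values in an interval of length $b$. The largest absolute deviation of these averages from their means has expectation at most
$$b\sqrt{\log(2M)/(2r)}. \tag{1}$$

## II. PROBLEM SETTING

This section describes the epidemic and the random network, and then poses the problem of learning an allocation.

### A. SIS Model over Random Temporal Networks

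Let $\mathcal G(t)$, $t\ge0$, be a piecewise constant, right-continuous family of undirected graphs on the nodes $1,\dots,n$. Write $A(t)=[a_{ij}(t)]$ for its adjacency matrix. An infected node $i$ recovers at rate $\delta_i$. A susceptible node $i$ becomes infected at rate $\beta_i$ times its number of infected neighbors. An *allocation* is a point $\theta=(\beta,\delta)$ of the box $\Theta$ given by
$$0<\underline\beta_i\le\beta_i\le\bar\beta_i,\qquad 0<\underline\delta_i\le\delta_i\le\bar\delta_i .$$

We treat two models at once, both started from $p_i(0)=1$ for all $i$.

- In the *exact model*, $p_i(t)$ is the probability, given $\mathcal G$, that $i$ is infected at time $t$.
- In the *linear model*, $p$ solves $\dot p=(BA(t)-D)p$, where $B=\operatorname{diag}\beta$ and $D=\operatorname{diag}\delta$. This is the upper bound used in [1].

We call the restriction of $\mathcal G$ to $[k-1,k)$ its $k$th *day*. Any unit of time, such as a week, may play this role. The network is random. Let $\mu(k)$ be the supremum over $j$ of the total variation distance between the joint law of (days $\le j$, days $>j+k$) and the product of the two marginal laws.

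**Assumption II.1.** The sequence of days is stationary, and $\mu(k)\to0$. Moreover, a constant $\Lambda\ge1$ satisfies, almost surely,
$$\max_i\bar\delta_i\le\Lambda,\qquad \max_i\log(\bar\beta_i/\underline\beta_i)\le\Lambda,\qquad \int_0^1\max_i\bar\beta_i\sum_ja_{ij}(t)\,dt\le\Lambda .$$

The *mixing time* is $\tau(\zeta)=\min\{k\ge1:\mu(k)\le\zeta\}$. It equals $1$ for independent days, and is $O(\log(1/\zeta))$ if $\mu$ decays geometrically. Dependence among the contacts of one day is unrestricted.

Suppose that $r$ stretches of days are separated from each other by at least $k$ days. By induction, their joint law is within $(r-1)\mu(k)$ of the product of their laws [15]. In particular, if $f,f'\in[0,1]$ depend on two such stretches, then
$$E[ff']\le Ef\,Ef'+\mu(k). \tag{2}$$

### B. Problem Formulation

For an integer $T\ge1$, define the *empirical growth rate* and the *growth rate* by
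$$g_T(\theta)=\frac1T\log\sum_{i=1}^np_i(T),\qquad \gamma(\theta)=\lim_{T\to\infty}g_T(\theta).$$
We recall in Section IV that the limit exists almost surely and is not random. Let $\mathcal F\subset\Theta$ be a nonempty set of feasible allocations, for example those that meet a budget.

**Problem II.2.** Given $\epsilon>0$ and the first $T$ days of $\mathcal G$, but not its law, find $\hat\theta\in\mathcal F$ such that $E\gamma(\hat\theta)\le\inf_{\mathcal F}\gamma+\epsilon$. How large must $T$ be?

The difficulty lies in rare contacts. One contact can be the only link between two groups for a long time, so the influence of one day on $Tg_T$ is not bounded by a constant. For matrices with entries of both signs, rare events defeat every record length. In Kifer's example [13], each factor is independently a quarter turn with probability $\alpha$ and $\operatorname{diag}(2,1/2)$ otherwise. The exponent is $\log2$ for $\alpha=0$ and zero for every $\alpha>0$. A solution must therefore use the structure of the epidemic.

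## III. MAIN RESULTS

Subsection III-A gives sufficient record lengths, Subsection III-B applies them to resource allocation, and Subsection III-C gives lower bounds. The theorems and the corollary hold for each of the two models.

### A. Sufficient Record Lengths

**Theorem III.1.** For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. Let Assumption II.1 hold, let $0<\epsilon\le1/2$, and put $\tau=\tau\big((\epsilon/(n\Lambda))^C\big)$.

(i) If $T\ge\tau\,n^{1+\eta}(\Lambda/\epsilon)^C$, then $E|g_T(\theta)-\gamma(\theta)|\le\epsilon$ for every $\theta\in\Theta$.

(ii) If $T\ge\tau\,n^{2+\eta}(\Lambda/\epsilon)^C$, then $E\sup_{\theta\in\Theta}|g_T(\theta)-\gamma(\theta)|\le\epsilon$.

Our proof gives $C=2^{O(1/\eta^2)}$. The theorem thus identifies the scaling in $n$, and is not a numerical prescription.

### B. Resource Allocation from Data

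**Corollary III.2.** Let $T$ be as in Theorem III.1(ii), and let $\hat\theta\in\mathcal F$ satisfy $g_T(\hat\theta)\le\inf_{\mathcal F}g_T+\epsilon$. Then
$$E\gamma(\hat\theta)\le\inf_{\mathcal F}\gamma+3\epsilon .$$
Moreover, let $g'$ be the empirical growth rate on any fixed later window of at least $T$ days. Then
$$E\big[g'(\hat\theta)-\inf_{\mathcal F}g'\big]\le5\epsilon .$$

*Proof.* Put $Y=\sup|g_T-\gamma|$ and $Y'=\sup|g'-\gamma|$. Both have expectation at most $\epsilon$, the second by stationarity. We have $\gamma(\hat\theta)\le\inf_{\mathcal F}\gamma+\epsilon+2Y$, and hence $g'(\hat\theta)\le\inf_{\mathcal F}g'+\epsilon+2Y+2Y'$. ∎

By the second inequality, advance knowledge of the later contacts would improve the growth rate by at most $5\epsilon$ on average.

For the linear model with the posynomial costs of [1], minimizing $g_T$ under a budget is the convex program of [1, Sec. III]. That program therefore solves Problem II.2 without fitting a model. For the exact model the corollary is a statistical guarantee only, and we do not claim an efficient way to minimize $g_T$.

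**Example III.3.** Let the edges be independent stationary two-state Markov processes, each with switching rates that sum to at least $r_0$. Then $\mu(k)\le n^2e^{-r_0k}$, and the integral in Assumption II.1 is at most $n\max_i\bar\beta_i$. For the linear model, [4] bounds the almost sure decay rate $-\gamma$ from below. By Corollary III.2, this rate can itself be optimized to expected error $3\epsilon$. It suffices to solve the convex program of [1] on a simulated record of length polynomial in $n$, $\Lambda$, $1/r_0$ and $1/\epsilon$.

### C. Necessary Record Lengths

Define the *mean growth rate* by $\gamma^{\rm mean}(\theta)=\limsup_T\frac1T\log E\sum_ip_i(T)$, where the expectation is over the network.

**Theorem III.4.** There are absolute constants $\Lambda$ and $c>0$ with the following property. For every large $n$ there are a box $\Theta$, an allocation $\theta$, a budget set $\mathcal F$ and a family of network laws that satisfy Assumption II.1 with this $\Lambda$. Under each law the days are independent and no node ever has two neighbors at once. Every rule based on $T$ days, randomized or not, fails as follows with probability at least $1/3$ under some law of the family.

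(i) If $T\le cn$, its estimate of $\gamma(\theta)$ has error at least $1$.

(ii) If $T\le cn^2$, its choice $\hat\theta\in\mathcal F$ has $\gamma(\hat\theta)\ge\inf_{\mathcal F}\gamma+1$.

(iii) If $T\le e^{cn}$, its estimate of $\gamma^{\rm mean}(\theta)$ has error at least $1$.

Hence the exponents $1$ and $2$ in Theorem III.1 cannot be lowered. Part (iii) applies in particular to any rule that fits a stochastic model and then computes its mean growth rate.

## IV. PROOF OF THE UPPER BOUNDS

We bracket $\gamma$ between two finite-time expectations, one over all infection paths and one over paths that return to their starting node. The main step shows that the two nearly agree after $n^{1+o(1)}$ mixing times.

### A. Infection Paths

We use the graphical representation of Harris [16]. Given $\mathcal G$, place recovery marks on node $i$ at rate $\delta_i$, and arrows from $j$ to $i$ at rate $\beta_ia_{ij}(t)$, by independent Poisson processes. An *open path* moves forward in time, may follow arrows, and meets no recovery mark.

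In the exact model, let $P_{ij}(s,t)$ be the probability, given $\mathcal G$, that an open path leads from $(i,s)$ to $(j,t)$. In the linear model, let it be the expected number of such paths. Summing over sequences of arrows gives the Duhamel series of the linear system, so this number is the $(j,i)$ entry of its transition matrix. In both models, for $s\le t\le u$,
$$\max_jP_{ij}(s,t)P_{jk}(t,u)\le P_{ik}(s,u)\le\sum_jP_{ij}(s,t)P_{jk}(t,u). \tag{3}$$
For the exact model, this follows from the independence of disjoint time intervals and the union bound. The exact kernel is at most the linear one, so Assumption II.1 gives, for integer times,
$$P_{ii}(s,t)\ge e^{-\Lambda(t-s)},\qquad \sum_iP_{ij}(s,t)\le e^{\Lambda(t-s)}. \tag{4}$$

Put $S(s,t)=\sum_{i,j}P_{ij}(s,t)$. Then
$$S(0,T)/n\le\sum_ip_i(T)\le S(0,T). \tag{5}$$
By (3), $\log S$ is subadditive. The days are ergodic because $\mu(k)\to0$. Kingman's theorem [9] therefore shows that $\frac1T\log S(0,T)$ converges, almost surely and in mean, to the infimum of its expectations. By (5) the limit is $\gamma$, and by (4) we have $|\gamma|\le\Lambda$. As in [9], [10], superadditivity of $\log P_{ii}$ supplies a lower bound. For every $m$,
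$$l_m:=\max_i\frac1mE\log P_{ii}(0,m)\ \le\ \gamma\ \le\ u_m:=\frac1mE\log S(0,m). \tag{6}$$

**Lemma IV.1.** Suppose that $|\log\beta_i-\log\beta_i'|\le\xi$ and $|\delta_i-\delta_i'|\le\xi$ for all $i$. Then, for every integer $T\ge1$,
$$|\log S_\theta(0,T)-\log S_{\theta'}(0,T)|\le6\Lambda\xi T+\log2 .$$
Consequently $|\gamma(\theta)-\gamma(\theta')|\le6\Lambda\xi$.

*Proof.* Under $\theta$, give an open path on $[0,T]$ with $k$ arrows the weight $e^k$. The expected total weight is the linear $S(0,T)$ with transmission rates $e\beta$, so it is at most $ne^{e\Lambda T}$. Hence the expected number of open paths with more than $5\Lambda T$ arrows is at most
$$ne^{(e-5)\Lambda T}\le\tfrac12ne^{-\Lambda T}\le\tfrac12S_\theta(0,T).$$
In either model, at least half of $S_\theta(0,T)$ thus remains if only paths with at most $5\Lambda T$ arrows are allowed.

Now keep each arrow with probability $e^{-\xi}$, and add recovery marks at rate $\xi$. Each such path stays open with probability at least $e^{-6\Lambda\xi T}$. The new rates satisfy $e^{-\xi}\beta_i\le\beta_i'$ and $\delta_i+\xi\ge\delta_i'$. Monotonicity gives $S_{\theta'}\ge\frac12e^{-6\Lambda\xi T}S_\theta$. Exchanging $\theta$ and $\theta'$ completes the proof. ∎

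Applied to a countable dense set, the lemma shows that $g_T\to\gamma$ almost surely for all allocations simultaneously. Thus $\gamma(\hat\theta)$ is the future growth rate even when $\hat\theta$ depends on the data.

### B. Packings and Chains of Random Intervals

Group the days into consecutive *cells* of $h$ days, numbered $1,\dots,N$. Suppose that each interval $(s,t]$ of cells is declared *rich* or not, by a shift-invariant rule that depends only on the cells in that interval.

Let $U$ be the smallest fraction of $(0,N]$ left uncovered by a family of disjoint rich intervals. A *chain* is a subset of $(0,N]$ such that $(s,t]$ is rich for all its elements $s<t$. Let $Z$ be the largest size of a chain.

**Proposition IV.2.** Let $q\ge8$ and $L\ge1$ be integers, and put $K=2^q$, $N=K^L$ and $\kappa=12K(2K)^{2q}$. Let $0<\xi\le1/2$, and suppose that $\mu(h)\le\xi^2N^{-2q}$. If $EU\ge\xi$, then
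$$EZ\le N^{4/q}\xi^{-\kappa}.$$

At a scale where rich intervals are common, a packing covers a fixed fraction of what remains, so there can be few such scales. At the other scales a chain must have large holes. The principle that holes at many scales force a set to be thin is borrowed from the theory of porous sets [14].

*Proof.* For $0\le k\le L$, partition $(0,N]$ into *level-$k$ intervals* of length $K^k$. For $k\ge1$, each such interval $I$ has children $I_1,\dots,I_K$ of level $k-1$. Let $\mathcal E_I$ be the event that $I_2\cup\dots\cup I_{K-1}$ contains a rich interval of length at least $2K^{k-1}$. Its probability $\pi_k$ depends only on $k$. Two nonadjacent children are at least $h$ days apart, so (2) applies to them with error $\zeta:=\mu(h)$.

*Step 1: A packing.* Go through the rich intervals of $(0,N]$ in order of decreasing length, and keep each one that is disjoint from those already kept.

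On $\mathcal E_I$, some kept interval of length at least $2K^{k-1}$ meets a child $I_j$ with $2\le j\le K-1$. If it does not contain $I_j$, then one of its ends lies in $I_j$, and it contains $I_{j-1}$ or $I_{j+1}$. In either case a whole child of $I$ is covered.

Define $y(I)=1$ at level $0$, and recursively
$$y(I)=\bar y-1_{\mathcal E_I}\frac{y_*}K,\qquad \bar y=\frac1K\sum_jy(I_j),\qquad y_*=\min_jy(I_j).$$
Then $y(I)\in[0,1]$ depends only on the cells of $I$. By induction, it bounds the uncovered fraction of $I$ from above. In particular, $U\le y((0,N])$.

*Step 2: The sum of the $\pi_k$ is small.* Let $a_k=E[y(I)^2]$ at level $k$. Let $x$ and $v$ be the mean and variance of $y(I_j)$, so that $a_{k-1}=x^2+v$. By (2),
$$E\bar y^2\le x^2+3v/K+\zeta .$$
We also have the pointwise bounds
$$y(I)^2\le\bar y^2-1_{\mathcal E_I}\frac{y_*^2}{2K},\qquad y_*^2\ge\frac{x^2}2-\sum_j(y(I_j)-x)^2 .$$
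The first uses $0\le y_*\le\bar y$, and the second uses $x^2\le2y_*^2+2(y_*-x)^2$. The second gives $E[1_{\mathcal E_I}y_*^2]\ge\pi_kx^2/2-Kv$. Therefore
$$a_k\le\Big(1-\frac{\pi_k}{4K}\Big)x^2+\Big(\frac12+\frac3K\Big)v+\zeta\le\Big(1-\frac{\pi_k}{4K}\Big)a_{k-1}+\zeta .$$
Since $L\zeta\le\xi^2/2$, we obtain
$$\xi^2\le(EU)^2\le a_L\le\exp\Big(-\frac1{4K}\sum_k\pi_k\Big)+\frac{\xi^2}2 .$$
It follows that
$$\sum_{k=1}^L\pi_k\le4K\log(2/\xi^2)\le12K\log(1/\xi). \tag{7}$$

*Step 3: Chains are small.* Let $Z(I)$ be the largest size of a chain contained in $I$. It depends only on the cells of $I$, and $1\le Z(I)\le N$. Put
$$M=\max_{|j-j'|\ge2}\min\{Z(I_j),Z(I_{j'})\}.$$

If $\mathcal E_I$ fails, the points of a chain in $I_2\cup\dots\cup I_{K-1}$ are less than $2K^{k-1}$ apart. They meet at most three children, so the whole chain meets at most five.

If $\mathcal E_I$ holds, take a child with the largest $Z(I_j)$. Every child other than it and its neighbors has $Z(I_{j'})\le M$. In both cases,
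$$Z(I)\le5\max_jZ(I_j)+K1_{\mathcal E_I}M. \tag{8}$$

Let $z_k=\|Z(I)\|_q$ at level $k$. The maximum in (8) has $q$-norm at most $K^{1/q}z_{k-1}=2z_{k-1}$. By (2) and $\zeta N^{2q}\le1\le z_{k-1}$,
$$EM^{2q}\le\sum_{j'\ge j+2}E\big[Z(I_j)^qZ(I_{j'})^q\big]\le\frac{K^2}2\big(z_{k-1}^{2q}+\zeta N^{2q}\big)\le K^2z_{k-1}^{2q}.$$
The Cauchy–Schwarz inequality now gives $\|1_{\mathcal E_I}M\|_q\le2\pi_k^{1/(2q)}z_{k-1}$. Using $t\le1+t^{2q}$ for $t\ge0$, we get
$$z_k\le\big(10+2K\pi_k^{1/(2q)}\big)z_{k-1}\le11\exp\big((2K)^{2q}\pi_k\big)z_{k-1}.$$
Finally, $z_0=1$ and $11^L\le N^{4/q}$. Hence (7) yields $EZ\le z_L\le N^{4/q}\xi^{-\kappa}$. ∎

### C. Closing the Bracket

**Proposition IV.3.** Let $q$, $K$, $\kappa$ and $\xi$ be as above. Let $N$ be the smallest power of $K$ with $N^{1-4/q}\ge n\xi^{-\kappa-1}$. Let $h\ge\xi^{-1}\log n$ be an integer with $\mu(h)\le\xi^2N^{-2q}$, and put $m=hN$. Then, for every $\theta\in\Theta$,
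$$u_m-l_m\le6\Lambda\xi .$$

*Proof.* For a sequence of nodes $i_0,\dots,i_N$, put
$$w_k=\frac12+\frac{\log P_{i_{k-1}i_k}((k-1)h,kh)}{2\Lambda h}.$$
By (4), $w_k\le1$. Let $W$ be the maximum of $\sum_kw_k$ over all sequences. The upper bound in (3) gives
$$\log S(0,m)\le(N+1)\log n+2\Lambda h(W-N/2). \tag{9}$$

For each node $i$, define
$$X_i(s,t)=\frac{t-s}2+\frac{\log P_{ii}(sh,th)}{2\Lambda h}.$$
By (4) and (3), $X_i$ is nonnegative and superadditive. Also $X_i(s,t)\ge\sum_{s<k\le t}w_k$ whenever $i_s=i_t=i$. Put
$$\lambda=\max_i\frac{EX_i(0,N)}N+\xi=\frac12+\frac{l_m}{2\Lambda}+\xi .$$

We claim that $EW\le(\lambda+\xi)N$. This is clear if $\lambda\ge1$, so assume $\lambda<1$. Call $(s,t]$ rich for node $i$ if $X_i(s,t)>\lambda(t-s)$, and let $U_i$ and $Z_i$ be the corresponding variables of Subsection IV-B.

Superadditivity and nonnegativity give $X_i(0,N)\ge\lambda(1-U_i)N$. Taking expectations yields $\lambda-\xi\ge\lambda(1-EU_i)$, so $EU_i\ge\xi$. Proposition IV.2 and the choice of $N$ then give
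$$\sum_iEZ_i\le nN^{4/q}\xi^{-\kappa}\le\xi N .$$

Now take a sequence that attains $W$, and consider the partial sums $\sum_{k\le t}(w_k-\lambda)$ for $0\le t\le N$. Call $t\ge1$ a *ladder time* if its partial sum exceeds all earlier ones. The increments are at most $1$, so there are at least $W-\lambda N$ ladder times.

If $s<t$ are ladder times with $i_s=i_t=i$, then
$$X_i(s,t)\ge\sum_{s<k\le t}w_k>\lambda(t-s).$$
The ladder times at which the sequence visits $i$ therefore form a chain for node $i$. Hence $W\le\lambda N+\sum_iZ_i$, which proves the claim.

Substituting the claim into (9) gives $u_m\le2(\log n)/h+l_m+4\Lambda\xi\le l_m+6\Lambda\xi$. ∎

### D. Proof of Theorem III.1

Put $\xi=\epsilon/(30\Lambda)$, and take the least $q\ge8$ with $q/(q-4)\le1+\eta/2$. For part (i), let $\Theta_0=\{\theta\}$. For part (ii), let $\Theta_0\subset\Theta$ contain a point within $\xi$ of every allocation in each coordinate $\log\beta_i$ and $\delta_i$. We can take $|\Theta_0|\le(\Lambda/\xi)^{2n}$.

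With $N$ as in Proposition IV.3, set
$$r=\lceil\xi^{-2}\log(4|\Theta_0|)\rceil,\qquad \zeta=\min\{\xi^2N^{-2q},\,\xi/r\},$$
$$h=\max\{\tau(\zeta),\lceil\xi^{-1}\log n\rceil\},\qquad m=hN .$$
Up to powers of $\Lambda/\epsilon$ that depend only on $\eta$, we have $N\le n^{1+\eta/2}$ and $h\le\tau(\zeta)n^{\eta/2}$. In the same sense, $r\le1$ in part (i) and $r\le n$ in part (ii). For $C$ large enough, we therefore have $\zeta\ge(\epsilon/(n\Lambda))^C$, and the hypothesis of either part implies $T\ge2rm/\xi$.

Let $T'$ be the largest multiple of $2rm$ not exceeding $T$, and split $[0,T']$ into windows of $m$ days. For each $\theta\in\Theta_0$, fix a node $i$ that attains $l_m$. On each window, consider the two variables $\frac1m\log S$ and $\frac1m\log P_{ii}$. They lie in $[-\Lambda,2\Lambda]$ and have means $u_m$ and $l_m$. Average each over the windows, and let $Y$ be the largest absolute deviation of these $2|\Theta_0|$ averages from their means.

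By separating odd from even windows, we can divide the windows into groups of $r$ pairwise nonadjacent ones. The law of each group is within $r\zeta$ of a product law. Applying (1) to each group and averaging over the groups gives
$$EY\le3\Lambda\sqrt{\log(4|\Theta_0|)/(2r)}+3\Lambda r\zeta\le6\Lambda\xi .$$

For every $\theta\in\Theta_0$, inequalities (3) and (4) give
$$T'(l_m-Y)-\Lambda(T-T')\le\log S(0,T)\le T'(u_m+Y)+\Lambda(T-T')+\log n .$$
Here $T-T'\le\xi T$ and $\log n\le\xi T$. By (6) and Proposition IV.3,
$$\max_{\theta\in\Theta_0}\Big|\frac1T\log S(0,T)-\gamma\Big|\le Y+9\Lambda\xi .$$
In part (ii), passing from $\Theta_0$ to $\Theta$ adds at most $13\Lambda\xi$, by Lemma IV.1. Passing from $\frac1T\log S(0,T)$ to $g_T$ adds at most $\xi$, by (5). The expected error is thus at most $29\Lambda\xi<\epsilon$. ∎

## V. PROOF OF THE LOWER BOUNDS

We construct a network that resembles a conveyor belt. An infection survives well while it travels along the belt, which takes order $n$ days. To repeat the trip, it must return to the start through one of order $n$ rarely used gates.

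### A. Construction

Let $\ell=\lfloor(n-3)/4\rfloor$ and $\Delta=1000$. The *belt* consists of nodes $b_{-1},b_0,\dots,b_{3\ell+1}$ with fixed recovery rate $3\Delta$. There are $\ell$ *gates*, whose recovery rates can be chosen in $[\Delta,201\Delta]$. The at most three remaining nodes are isolated and have recovery rate $3\Delta$. A gate is *protected* if its recovery rate exceeds $5\Delta/4$.

All nodes have the same fixed transmission rate $\beta\ge1$. We choose it so that, for two belt nodes joined only to each other for a third of a day, all four entries $P_{ij}$ lie in $[1/4,1]$. In the linear model $\beta=3\Delta$ works, since the entries are $(1\pm e^{-2\Delta})/2$. In the exact model a large absolute constant works, since the entries tend to $1$ as $\beta\to\infty$. We take $\Lambda=\max\{201\Delta,\beta\}$.

There are three kinds of day.

- A *regular day* has three equal phases $t=0,1,2$. In phase $t$, the edges are $\{b_j,b_{j+1}\}$ with $j\equiv t\pmod3$.
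- On an *entry day* for a gate, the only edge joins $b_{3\ell}$ to that gate.
- On an *exit day*, $b_0$ meets the gates one after another, each for time $1/\ell$, and there are no other edges.

Entry and exit days are called *special*. Let $\Gamma$ be a nonempty set of gates, and let $\alpha\in\{0,e^{-\ell},1/\ell\}$. Each day is independently an exit day with probability $\alpha$, an entry day for a uniformly chosen gate of $\Gamma$ with probability $\alpha$, and regular otherwise.

**Lemma V.1.** For all large $\ell$, the following hold for every $\Gamma$ and every allocation.

(a) $\gamma\le-987$ if $\alpha=0$, or if $\alpha=1/\ell$ and all gates of $\Gamma$ have recovery rate $201\Delta$.

(b) $\gamma\ge-975$ if $\alpha=1/\ell$ and at most half of the gates of $\Gamma$ are protected.

(c) $\gamma^{\rm mean}\ge-7$ if $\alpha=e^{-\ell}$.

*Proof.* A *route* specifies a node at every boundary of a phase or a day. Its weight is the product of the corresponding entries of $P$. By (3), the sum of all weights bounds $S$ from above, and each weight bounds the entry of $P$ between its endpoints from below. Let $\nu$ be the number of special days in the period considered.

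(a) At most $8^Tn^{\nu+1}$ routes over $T$ days have nonzero weight. Each special day contributes a factor of at most $e^\Lambda$. The regular days form at most $\nu+1$ runs. A run of $d$ days spent off the belt contributes at most $e^{-\Delta d}$.

Consider a run of $d$ days spent on the belt, with net advance $x$. Number its phases from $0$, and put $z=t-j$ when the route is at $b_j$ at the start of phase $t$. Modulo $3$ there are three cases.

- If $z\equiv0$, then $z$ increases by $0$ or $1$.
- If $z\equiv1$, the node is isolated, the phase contributes $e^{-\Delta}$, and $z$ increases by $1$.
- If $z\equiv2$, then $z$ increases by $1$ or $2$.

Thus $z$ never skips a value congruent to $1$. Its total increase is $3d-x$, and every phase contributes at most $1$. The run therefore contributes at most
$$\exp\big(-\Delta(d-x/3-1)\big). \tag{10}$$

Call an excursion through the gates a *return* if it leaves the belt at $b_{3\ell}$ and rejoins it at $b_0$. Outside the runs, the position on the belt decreases only through returns. The advances therefore sum to at most $3\ell+2$ plus $3\ell$ per return. By (10), each return gains a factor of at most $e^{\Delta\ell}$.

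A return begins on an entry day, in a gate of $\Gamma$, and stays in that gate until the next exit day. Different returns have different such exit days. If that exit day is immediately preceded by exactly $d$ regular days, the route pays an additional factor $e^{-200\Delta d}$. There is a net gain only if $d<\ell/200$.

Let $\nu'$ count the exit days that have a special day among the preceding $\lceil\ell/200\rceil$ days. Collecting the factors gives
$$\log S(0,T)\le T\log8-\Delta(T-\nu)+\Delta(\ell+1)+\Delta\ell\nu'+(\nu+1)(\Delta+\Lambda+\log n).$$
We have $E\nu\le2T/\ell$ and $E\nu'\le2T\lceil\ell/200\rceil/\ell^2$. Take expectations, divide by $T$, and let $T\to\infty$. The result is $\gamma\le\log8-\Delta+\Delta/100+o(1)$ as $\ell\to\infty$, which is below $-987$. For $\alpha=0$ there are no returns, so no condition on the gates is needed.

(b) We use (6) with $m=4\ell$ and $i=b_{3\ell}$. The following factors are available to a route.

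- Resting at $b_{3\ell}$ on a regular day gives at least $e^{-\Delta}/16$.
- Moving from $b_{3j}$ to $b_{3j+3}$ on a regular day gives at least $1/64$.
- Resting anywhere on a special day gives at least $e^{-\Lambda}$.
- Moving from $b_{3\ell}$ to a gate on its entry day, or from a gate to $b_0$ on an exit day, gives at least $e^{-2\Lambda}(1-e^{-1/\ell})$.

Let $\mathcal E$ be the event that days $1,\dots,\ell$ include an entry day for an unprotected gate, days $\ell+1,\dots,2\ell$ include an exit day, and at least $\ell$ of the last $2\ell$ days are regular. Then
$$\Pr(\mathcal E)\ge(1-e^{-1/2})(1-e^{-1})-o(1)>0.24 .$$

On $\mathcal E$, use the route that enters this gate, exits to $b_0$, travels along the belt on the next $\ell$ regular days, and otherwise rests. In logarithmic weight, the trip saves $\Delta\ell$, and waiting in the gate costs at most an extra $2\ell\cdot\Delta/4$. Off $\mathcal E$, rest at $b_{3\ell}$ throughout. This gives
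$$\log P_{ii}(0,m)\ge-m(\Delta+\log64)+1_{\mathcal E}\,\Delta\ell/2-\Lambda\nu-O(\log\ell).$$
Since $E\nu=8$, we get $\gamma\ge-\Delta-\log64+0.03\Delta-o(1)>-975$.

(c) Let $m=\ell+2$ and $i=b_{3\ell}$. With probability $e^{-2\ell}(1-o(1))$, the first $m$ days are an entry day, an exit day and $\ell$ regular days. The factors listed in (b) give
$$EP_{ii}(0,m)\ge\exp\big(-(2+\log64+o(1))\,m\big).$$
By independence and (3), $ES(0,km)\ge(EP_{ii}(0,m))^k$. Since $2+\log64<7$, the claim follows from (5). ∎

### B. Proof of Theorem III.4

Let $\theta$ give every gate the recovery rate $\Delta$. The laws of $T$ days under the parameters $0$ and $\alpha$ are within total variation distance $2\alpha T$. If this is at most $1/3$, every test between them errs with probability at least $1/3$ under one of the two laws.

For (i), take $\alpha=1/\ell$. By Lemma V.1, the two values of $\gamma(\theta)$ differ by at least $12$, so an estimate with error below $1$ would identify the law. For (iii), take $\alpha=e^{-\ell}$ and argue in the same way. Here we use that the network is deterministic for $\alpha=0$, so that $\gamma^{\rm mean}=\gamma\le-987$. In both parts, $2\alpha T\le1/3$ if $c$ is small enough.

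For (ii), charge each gate the cost
$$\psi(\delta)=\frac{400\Delta}{401\Delta-\delta}-1,$$
which has the form used in [1, Sec. V]. Let the budget be $s=\lfloor\ell/10^6\rfloor$. We have $\psi(\Delta)=0$, $\psi(201\Delta)=1$ and $\psi(5\Delta/4)>1/1600$. A feasible allocation therefore protects at most $1600s$ gates.

Let $\alpha=1/\ell$, and draw $\Gamma$ uniformly among the sets of $s$ gates. Giving all gates of $\Gamma$ the rate $201\Delta$ is feasible, so $\inf_{\mathcal F}\gamma\le-987$.

Suppose that $T\le s\ell/100$, which holds if $T\le cn^2$ with $c$ small enough. The expected number of gates seen on entry days is at most $s/100$. Given the record, $\Gamma$ is uniform among the $s$-sets that contain the seen gates. Each unseen gate thus belongs to $\Gamma$ with conditional probability at most $s/\ell\le10^{-6}$.

The expected number of gates of $\Gamma$ that $\hat\theta$ protects is consequently at most $s/100+1600s\cdot10^{-6}\le s/50$. By Markov's inequality, at most half of $\Gamma$ is protected with probability at least $24/25$. In that case $\gamma(\hat\theta)\ge-975$ by Lemma V.1(b). The same probability bound then holds for at least one fixed $\Gamma$, which proves (ii). ∎

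## VI. CONCLUSIONS

We have determined, up to a factor $n^{o(1)}$, the worst-case length of a temporal network record needed to evaluate or to optimize the growth rate of an SIS epidemic. For independent days, bounded rates and fixed accuracy, the lengths are $n$ and $n^2$ days, in both the exact and the linear model. For stationary mixing networks, the upper bounds are multiplied by a mixing time. The optimal dependence on the accuracy remains open, as does the removal of the factor $n^{o(1)}$.

## REFERENCES

[1] M. Ogura and J. Harada, "Resource allocation for containing epidemics from temporal network data," arXiv:1801.09753, 2018.

[2] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," *IEEE Control Systems*, vol. 36, 2016.

[3] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

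[4] M. Ogura and V. M. Preciado, "Stability of spreading processes over time-varying large-scale networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 3, 2016.

[5] M. Ogura and V. M. Preciado, "Optimal containment of epidemics in temporal and adaptive networks," arXiv:1612.06832, 2016.

[6] S. Lee, L. E. C. Rocha, F. Liljeros, and P. Holme, "Exploiting temporal network structures of human interaction to effectively immunize populations," *PLoS ONE*, vol. 7, 2012.

[7] M. Starnini, A. Machens, C. Cattuto, A. Barrat, and R. Pastor-Satorras, "Immunization strategies for epidemic processes in time-varying contact networks," *J. Theor. Biol.*, vol. 337, 2013.

[8] E. Valdano, L. Ferreri, C. Poletto, and V. Colizza, "Analytical computation of the epidemic threshold on temporal networks," *Phys. Rev. X*, vol. 5, 2015.

[9] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, 1973.

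[10] E. S. Key, "Lower bounds for the maximal Lyapunov exponent," *J. Theoret. Probab.*, vol. 3, 1990.

[11] V. Yu. Protasov and R. M. Jungers, "Convex optimization methods for computing the Lyapunov exponent of matrices," arXiv:1201.3218, 2012.

[12] M. Pollicott, "Maximal Lyapunov exponents for random matrix products," *Invent. Math.*, vol. 181, 2010.

[13] Y. Kifer, "Perturbations of random matrix products," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

[14] P. Koskela and S. Rohde, "Hausdorff dimension and mean porosity," *Math. Ann.*, vol. 309, 1997.

[15] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, 1994.

[16] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.*, vol. 6, 1978.
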